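\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VaR}{{\rm VaR}}
\newcommand{\ES}{{\rm ES}}

\begin{document}
\title{Random Tail Risk Equivalent Level Transition and Its Application to the Coherence of Extreme $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tail Risk Equivalent Level Transition (TRELT) of \cite{ZH2024} turns an extreme $L_q$-quantile into an $L_p$-quantile by a change of level that depends on the unknown extreme value index. We show that this dependence disappears when the level is randomized. For $p>q\ge1$ there is a random coefficient $D$, determined by $p$ and $q$ alone, such that the $L_p$-quantile at level $1-\eps$ is asymptotically the average of the $L_q$-quantiles at levels $1-\eps/D$, for all extreme value indices below $1/(p-1)$ at once. The law of $D$ is unique, $\log D$ is infinitely divisible, and no such transition exists in the opposite direction. We then extend TRELT to general risk measures. Its limit under heavy tails is shown to be universal, and we determine all continuous limits that general, distortion, coherent and spectral risk measures can have. It follows that every extreme $L_p$-quantile is tail equivalent to a comonotonic additive risk measure, and to a spectral one if and only if $p\ge2$. For $1<p<2$, a coherent equivalent exists exactly below an explicit critical index. Estimation via these transitions is also studied.
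\end{abstract}

\section{Introduction}

When one risk measure replaces another, the new level is usually chosen to leave the required capital unchanged. \cite{LW2023} formalized this for Value-at-Risk (VaR) and Expected Shortfall (ES) through the Probability Equivalent Level of VaR and ES (PELVE), and \cite{FR2023} defined the analogue for other pairs. Recently, \cite{ZH2024} developed the idea for $L_p$-quantiles under the name Tail Risk Equivalent Level Transition (TRELT).

We first recall their setting. For a loss $X$ with distribution function $F$, let $\theta_1(\tau)=\VaR_\tau(X)$ be its left quantile and $\ES_\tau(X)=(1-\tau)^{-1}\int_\tau^1\VaR_s(X)\,ds$. For $p>1$, the $L_p$-quantile $\theta_p(\tau)$ of \cite{Chen1996} is the unique solution $x$ of
\begin{equation}\label{eq:def}
\tau\,\E[(X-x)_+^{p-1}]=(1-\tau)\,\E[(x-X)_+^{p-1}].
\end{equation}
The case $p=2$ is the expectile. If $F$ is heavy-tailed with extreme value index $0<\gamma<1/(p-1)$ and $\E[X_-^{p-1}]<\infty$, then for $1\le q<p$,
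\begin{equation}\label{eq:L}
\lim_{\eps\downarrow0}\frac{\theta_p(1-\eps)}{\theta_q(1-\eps)}
=\left[\frac{B(p,\gamma^{-1}-p+1)}{B(q,\gamma^{-1}-q+1)}\right]^{\gamma}=:\cL(\gamma,p,q),
\end{equation}
where $B$ is the Beta function; see \cite{DGS2019} and Proposition 2.1 of \cite{ZH2024}. The coefficient of TRELT and its dual are the numbers $c$ and $d$ in
\begin{equation}\label{eq:trelt}
\theta_p(1-c\eps)=\theta_q(1-\eps),\qquad \theta_p(1-\eps)=\theta_q(1-\eps/d).
\end{equation}
Both converge to $\ell(\gamma,p,q)=\cL(\gamma,p,q)^{1/\gamma}$. This limit is sensitive to $\gamma$. For the expectile and VaR it equals $\gamma/(1-\gamma)$, which triples between $\gamma=1/4$ and $\gamma=1/2$. Hence \cite{ZH2024} estimate the coefficient from data, and no single coefficient can serve portfolios with different tails.

The first contribution of this paper is a transition that does not depend on the loss distribution. We prove that $\gamma\mapsto\cL(\gamma,p,q)$ is the moment generating function of an infinitely divisible random variable $\log D_{p,q}$. If $d$ in \eqref{eq:trelt} is replaced by $D_{p,q}$ and the right-hand side is averaged, the equation becomes asymptotically correct for all $\gamma$ simultaneously. It also holds for light tails, and for tails whose index drifts so that the deterministic coefficient has no limit.

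The second contribution concerns TRELT between more general risk measures, which \cite{ZH2024} propose for further study. Limits like \eqref{eq:L} have been derived family by family, for example by \cite{ZL2012} for tail distortion risk measures, by \cite{TY2012} for Haezendonck--Goovaerts risk measures and by \cite{MSY2023} for generalized shortfalls. We show that monotonicity and location-scale equivariance reduce the first-order problem to Pareto losses. We then give necessary and sufficient conditions for a function to be the limit of general, distortion, coherent or spectral risk measures.

Together, these results bear on a well-known conflict. $L_p$-quantiles are elicitable, but only expectiles among them are coherent \citep{Bellini2014}, and expectiles are not comonotonic additive \citep{EKT2015}. Indeed, the mean is the only elicitable spectral risk measure \citep{Ziegel2016}. This has motivated substitutes such as extremiles \citep{DGiS2019}, and comparisons of expectiles with spectral risk measures \citep{Delbaen2013,TD2020}. In those comparisons the limiting ratio depends on $\gamma$. We show that for $p\ge2$ the conflict vanishes to first order in the tail: one explicit spectral family has limiting ratio one to the $L_p$-quantile for every $\gamma$. For $p<2$ no spectral family has this property on any interval of indices.

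Section \ref{sec2} constructs the random transition, and Section \ref{sec3} treats general risk measures. Section \ref{sec4} applies both to the coherence of $L_p$-quantiles, and Section \ref{sec5} discusses estimation. All proofs are in the appendices.

\section{Random Tail Risk Equivalent Level Transition Between $L_p$-quantiles}\label{sec2}

Let $p>q\ge1$. We look for a positive random variable $D$, unrelated to the loss, such that
\begin{equation}\label{eq:random}
\theta_p(1-\eps)\sim\E\big[\theta_q(\tau(\eps,D))\big]\quad\text{as }\eps\downarrow0,
\qquad \tau(\eps,d):=1-\min\{\eps/d,\,1/2\}.
\end{equation}
The expectation is over $D$ only, and the cap at $1/2$ keeps the level inside $(0,1)$. Since $\theta_q(1-\eps/d)\sim d^\gamma\theta_q(1-\eps)$ under heavy tails, we need $\E[D^\gamma]=\cL(\gamma,p,q)$ for every $\gamma$. The first result solves this moment problem. Let $G$ have density $xe^{-x}$ on $(0,\infty)$, and define
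\begin{equation}\label{eq:h}
h_{p,q}(z)=\sum_{j=1}^\infty\Pb\big((q-j)G\le z<(p-j)G\big),\qquad
h_p^*(z)=h_{p,1}(z)-ze^{-z}1_{\{z>0\}}.
\end{equation}

\begin{theorem}[Existence of the random coefficient]\label{th:mgf}
Let $p>q\ge1$.
\begin{enumerate}
\item[(a)] There is a positive random variable $D_{p,q}$, unique in law, such that
\[
\E[D_{p,q}^\gamma]=\cL(\gamma,p,q),\qquad 0<\gamma<1/(p-1).
\]
Its logarithm is infinitely divisible, with no Gaussian part and L\'evy density $z^{-2}h_{p,q}(z)$.
\item[(b)] If $p\ge2$, there is also a positive random variable $D_p^*$ such that
\[
\E[(D_p^*)^\gamma]=(1-\gamma)\,\cL(\gamma,p,1),\qquad 0<\gamma<1/(p-1).
\]
Its logarithm is infinitely divisible, with no Gaussian part and L\'evy density $z^{-2}h_p^*(z)$.
\end{enumerate}
\end{theorem}

Thus $\ell(\gamma,p,q)=(\E[D_{p,q}^\gamma])^{1/\gamma}$. The limiting coefficient of TRELT is the power mean of one fixed random variable, and the loss only selects the order of the mean. The transitions also compose: for $p>q>s\ge1$, the variable $D_{p,s}$ has the law of $D_{p,q}D_{q,s}$ with independent factors. Positive integral representations of this general kind are known for other powers of Gamma and exponential functions; see \cite{AB2002} and \cite{Berg2004}.

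\begin{example}[Expectile, VaR and ES, 1]
For $p=2$ and $q=1$,
\[
\E[D_{2,1}^\gamma]=\Big(\frac{\gamma}{1-\gamma}\Big)^\gamma,\qquad
\E[(D_2^*)^\gamma]=\gamma^\gamma(1-\gamma)^{1-\gamma},\qquad h_2^*(z)=\min\{1,e^{-z}\}.
\]
The factor $\gamma^\gamma$ is the classical transform of a totally skewed $1$-stable law. So $\log D_2^*$ is the sum of a $1$-stable variable with negative jumps and an independent tempered $1$-stable variable with positive jumps.
\end{example}

We now state the conditions for \eqref{eq:random}. Let $U(t)=\theta_1(1-1/t)$, $t>1$, be the tail quantile function.

\begin{assumption}[Locally Pareto tail]\label{ass:tail}
$U(\infty)>0$, and there are $\bar\gamma<1/(p-1)$ and a function $\gamma(\cdot)$ with values in $[0,\bar\gamma]$ such that
\[
\lim_{t\to\infty}\left[\frac{U(tx)}{U(t)}-x^{\gamma(t)}\right]=0\qquad\text{for all }x>0.
\]
\end{assumption}

\begin{assumption}\label{ass:left}
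$\E[X_-^{p-1}]<\infty$.
\end{assumption}

A positive constant $\gamma(\cdot)$ gives the usual first-order regular variation condition. The choice $\gamma(\cdot)=0$ covers the Gumbel and Weibull max-domains with positive endpoint. The index may also oscillate, as for $U(t)=\exp\int_1^t\gamma(s)s^{-1}ds$ with $\gamma(s)=0.3+0.1\sin\log\log(s+e)$.

Throughout, $\xi$ is uniform on $(0,1)$, and $P_\gamma=\xi^{-\gamma}$ is the Pareto loss with index $\gamma$.

\begin{theorem}[Random TRELT]\label{th:main}
Let $p>q\ge1$, and let $I$ be any open subinterval of $(0,1/(p-1))$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{ass:tail} and \ref{ass:left},
\[
\lim_{\eps\downarrow0}\frac{\E\big[\theta_q(\tau(\eps,D_{p,q}))\big]}{\theta_p(1-\eps)}=1.
\]
\item[(b)] Suppose positive random variables $D_\eps$ satisfy $\E[\theta_q(\tau(\eps,D_\eps))]\sim\theta_p(1-\eps)$ for every loss $P_\gamma$, $\gamma\in I$. Then $D_\eps\xrightarrow{d}D_{p,q}$.
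\item[(c)] No positive random variables $D_\eps$ satisfy $\E[\theta_p(\tau(\eps,D_\eps))]\sim\theta_q(1-\eps)$ for every loss $P_\gamma$, $\gamma\in I$.
\end{enumerate}
\end{theorem}

Part (b) shows that randomization is unavoidable, even when $\gamma$ is known to lie in a short interval and the coefficient may vary with the level. Part (c) shows that, unlike \eqref{eq:trelt}, the random transition has a direction. It leads from lower to higher orders only.

\section{TRELT Between General Risk Measures}\label{sec3}

Fix $r>0$, an open interval $I\subset(0,1/r)$ and an atomless probability space. A \emph{risk measure} is a law-invariant, monotone map $\varrho:L^r\to\R$ with $\varrho(\lambda X+\mu)=\lambda\varrho(X)+\mu$ for $\lambda\ge0$ and $\mu\in\R$. It is \emph{coherent} if it is subadditive. It is a \emph{distortion} risk measure if it equals $\int\VaR_{1-u}\,m(du)$ for a probability measure $m$ on $(0,1)$, and \emph{spectral} if it equals $\int\ES_{1-u}\,m(du)$ for a probability measure $m$ on $(0,1]$. Distortion risk measures are comonotonic additive. Spectral ones are both comonotonic additive and coherent.

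For a family $\{\varrho_\eps:0<\eps<1/2\}$ of risk measures, put
\begin{equation}\label{eq:Leps}
\cL_\eps(\gamma)=\eps^\gamma\varrho_\eps(P_\gamma)=\frac{\varrho_\eps(P_\gamma)}{\VaR_{1-\eps}(P_\gamma)}.
\end{equation}
We say that the family has \emph{transition limit} $\cL$ on $I$ if $\cL_\eps\to\cL$ pointwise on $I$ and $\cL:I\to(0,\infty)$ is continuous. For VaR, ES and $\theta_p$, the limits are $1$, $1/(1-\gamma)$ and $\cL(\gamma,p,1)$. Let $\mathcal H_\gamma$ denote the class of losses that are bounded below and satisfy $U(tx)/U(t)\to x^\gamma$ for all $x>0$.

\begin{theorem}[Universality]\label{th:univ}
If $\{\varrho_\eps\}$ has transition limit $\cL$ on $I$, then for all $\gamma\in I$ and $X\in\mathcal H_\gamma$,
\[
\lim_{\eps\downarrow0}\frac{\varrho_\eps(X)}{\VaR_{1-\eps}(X)}=\cL(\gamma).
\]
If, in addition, $\varrho_\eps(X)$ is nonincreasing in $\eps$ and $\{\varrho'_\eps\}$ has transition limit $\cL'$, then the coefficient $\Pi(\eps)=\inf\{c\in(0,1/(2\eps)):\varrho_{c\eps}(X)\le\varrho'_\eps(X)\}$ converges to $[\cL(\gamma)/\cL'(\gamma)]^{1/\gamma}$.
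\end{theorem}

No continuity or representation of $\varrho_\eps$ is assumed. The next result describes all transition limits. We call a function a \emph{transform on $I$} if it equals $\int_\R e^{\gamma z}m(dz)$ on $I$ for some measure $m$ with $m(\R)\le1$.

\begin{theorem}[Classification]\label{th:class}
Let $\cL:I\to(0,\infty)$ be continuous, and put $M(\gamma)=(1-\gamma)\cL(\gamma)$. In (c) and (d), assume $r\ge1$. Then $\cL$ is the transition limit of a family of
\begin{enumerate}
\item[(a)] risk measures if and only if $\cL(\gamma)^{1/\gamma}$ is nondecreasing;
\item[(b)] distortion risk measures if and only if $\cL$ is a transform on $I$;
\item[(c)] coherent risk measures if and only if $\log M$ is convex and $M(\gamma)^{1/\gamma}$ is nondecreasing;
\item[(d)] spectral risk measures if and only if $M$ is a transform on $I$.
\end{enumerate}
\end{theorem}

\begin{example}[Optimality of PELVE]
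The coefficient from VaR to a coherent family has limit $\ell(\gamma)=\cL(\gamma)^{1/\gamma}$. For ES this is the limit $(1-\gamma)^{-1/\gamma}$ of PELVE. By (c), for all $\gamma_1<\gamma_2$ in $I$,
\[
\frac{\ell(\gamma_2)}{\ell(\gamma_1)}\ge\frac{(1-\gamma_2)^{-1/\gamma_2}}{(1-\gamma_1)^{-1/\gamma_1}}>1 .
\]
So no coherent replacement of VaR is asymptotically capital neutral at two different indices. Among all coherent replacements, ES has the least variable coefficient on every range of indices.
\end{example}

\section{Coherence and Comonotonic Additivity of Extreme $L_p$-quantiles}\label{sec4}

Let $I\subset(0,1/(p-1))$ be a bounded open interval and $r=1/\sup I$. We call $\{\varrho_\eps\}$ \emph{tail equivalent} to $\theta_p$ on $I$ if $\varrho_\eps(X)\sim\theta_p(1-\eps)$ for all $\gamma\in I$ and all $X\in\mathcal H_\gamma$. Write $\psi_1(x)=\sum_{k\ge0}(x+k)^{-2}$ for the trigamma function.

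\begin{theorem}\label{th:coh}
Let $p\ge1$. In (b) and (c), assume $I\subset(0,1)$.
\begin{enumerate}
\item[(a)] $\theta_p$ is tail equivalent on $I$ to a family of distortion risk measures.
\item[(b)] $\theta_p$ is tail equivalent on $I$ to a family of spectral risk measures if and only if $p\ge2$. In that case, every loss satisfying Assumptions \ref{ass:tail} and \ref{ass:left} obeys
\begin{equation}\label{eq:spec}
\theta_p(1-\eps)\sim\E\big[\ES_{\tau(\eps,D_p^*)}(X)\big].
\end{equation}
\item[(c)] $\theta_p$ is tail equivalent on $I$ to a family of coherent risk measures if and only if either $p\ge2$, or $1<p<2$ and $I\subset(0,\gamma_p)$. Here $\gamma_p$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:crit}
\psi_1(\gamma^{-1}-p+1)-\psi_1(\gamma^{-1})=\frac{\gamma^3}{(1-\gamma)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The range $1<p<2$ is intermediate in a precise sense. Below $\gamma_p$, the $L_p$-quantile has a coherent equivalent and also a comonotonic additive one, but no spectral one. The critical index increases from $0$ to $1$ as $p$ goes from $1$ to $2$. For $p=1.5$, the left side of \eqref{eq:crit} is $0.095$ at $\gamma=1/3$ and $0.155$ at $\gamma=0.4$, while the right side is $0.083$ and $0.178$. Hence $1/3<\gamma_{1.5}<0.4$.

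\begin{example}[Expectile, VaR and ES, 2]
The expectile is coherent and elicitable, and the right-hand side of \eqref{eq:spec} with $p=2$ is coherent and comonotonic additive. Their ratio tends to one on every max-domain with $\gamma<1$, provided the endpoint is positive and the mean is finite. This is consistent with the theorem of \cite{Ziegel2016}, which concerns exact equality on all distributions at a fixed level. Our statement is a first-order limit for each distribution.
\end{example}

\section{Estimation via TRELT}\label{sec5}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$. At an intermediate level, Theorem \ref{th:main} with $q=1$ suggests the estimator
\[
\hat\theta^{\rm ran}_p(1-\eps_n)=\sum_{i=0}^{\lfloor n/2\rfloor}w_{i,n}X_{n-i,n},\qquad
w_{i,n}=\Pb\big(\lfloor n\min\{\eps_n/D_{p,1},1/2\}\rfloor=i\big).
\]
Its weights are nonrandom, so the transition from VaR needs no estimate of $\gamma$.

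\begin{theorem}\label{th:int}
Let $p>1$, and suppose Assumptions \ref{ass:tail} and \ref{ass:left} hold. If $\eps_n\to0$ and $n\eps_n\to\infty$, then $\hat\theta_p^{\rm ran}(1-\eps_n)/\theta_p(1-\eps_n)\xrightarrow{\Pb}1$.
\end{theorem}

At an extreme level $\eps_n'$, extrapolation is still required. Let $\hat\gamma_H$ be the Hill estimator based on the $k$ largest observations. For a general family, combining \eqref{eq:Leps} with the method of \cite{Weissman1978} gives
\[
\tilde\varrho_n=d_n^{\hat\gamma_H}\,\cL_{\eps_n'}(\hat\gamma_H)\,X_{n-k,n},\qquad d_n=\frac{k}{n\eps_n'} .
\]
We use a tail condition of the type introduced by \cite{Hall1982}.

\begin{assumption}\label{ass:hall}
$X$ is bounded below, and $U(t)=Ct^\gamma(1+O(t^{-\kappa}))$ for some $C>0$ and $0<\kappa\le\gamma$.
\end{assumption}

\begin{theorem}\label{th:ext}
Let $\{\varrho_\eps\}$ be a family of coherent risk measures (with $r\ge1$) or of distortion risk measures, with a transition limit on $I$. Suppose Assumption \ref{ass:hall} holds with $\gamma\in I$. Then
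\[
\frac{\sqrt k}{\log d_n}\left(\frac{\tilde\varrho_n}{\varrho_{\eps_n'}(X)}-1\right)\xrightarrow{d}\mathcal N(0,\gamma^2),
\]
provided $k\to\infty$, $\sqrt k\,(k/n)^\kappa\to0$, $d_n\to\infty$ and $(\log d_n)/\sqrt k\to0$.
\end{theorem}

This is the unbiased case of the limit law that \cite{DGS2019} and \cite{ZH2024} obtain for $L_p$-quantiles. Theorem \ref{th:ext} shows that it is shared by all coherent families with a transition limit.

\section{Conclusion}

The transition from $L_q$- to $L_p$-quantiles can be made free of the extreme value index. This is possible exactly in the direction $p>q$, and in exactly one way. For general risk measures, the limit of TRELT is determined by Pareto losses, and its shape decides whether a coherent, distortion or spectral equivalent exists. For $L_p$-quantiles the spectral threshold is $p=2$. Our equivalences are first-order statements. Their second-order accuracy and finite-sample behavior, and the exact class of tails on which \eqref{eq:random} holds, remain open.

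\appendix

\section{Auxiliary results}

We use repeatedly that a measure on $\R$ is determined by its transform $\int e^{\gamma z}m(dz)$ on any open interval where the transform is finite.

\begin{lemma}\label{lem:local}
Let $p>1$, suppose Assumptions \ref{ass:tail} and \ref{ass:left} hold, and fix $\beta\in(\bar\gamma,1/(p-1))$. Let $\sigma(u)$ be either $\theta_s(1-u)$ with $1\le s\le p$ or, if $p\ge2$, $\ES_{1-u}(X)$. Let $\cL_\sigma(\gamma)$ be $\cL(\gamma,s,1)$ or $1/(1-\gamma)$ accordingly, with $\cL_\sigma(0)=1$.
\begin{enumerate}
\item[(a)] If $t_n\to\infty$ and $\gamma(t_n)\to\gamma$, then $\sigma(w/t_n)/U(t_n)\to\cL_\sigma(\gamma)w^{-\gamma}$ for all $w>0$.
\item[(b)] There is a constant $C$ such that $|\sigma(\min\{w/t,1/2\})|\le CU(t)(1+w^{-\beta})$ for all $w>0$ and all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For some $t_0$ and all $t\ge t_0$, we have $0<U(2t)\le2^\beta U(t)$. Iteration and monotonicity give
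\begin{equation}\label{eq:potter}
U(tx)\le(2x)^\beta U(t),\qquad x\ge1,\ t\ge t_0 .
\end{equation}
In particular, $\E[X_+^{p-1}]<\infty$.

(a) If $U(\infty)<\infty$, then $\gamma=0$ and $\sigma(u)\to U(\infty)$ as $u\downarrow0$, so the claim holds. Assume $U(\infty)=\infty$. For $s=1$ the claim is Assumption \ref{ass:tail}. For ES it follows by dominated convergence from $\ES_{1-u}=\int_0^1U(1/(uv))\,dv$ and \eqref{eq:potter}, because $\beta<1$.

Now let $s>1$, $y>0$ and $x_n=yU(t_n)$. Assumption \ref{ass:left} and dominated convergence give $x_n^{1-s}\E[(x_n-X)_+^{s-1}]\to1$. Moreover,
\[
J_n:=t_nx_n^{1-s}\,\E[(X-x_n)_+^{s-1}]=\int_0^{t_n}\left(\frac{U(t_n/v)}{yU(t_n)}-1\right)_+^{s-1}dv .
\]
If $\gamma>0$ or $y>1$, choose $v_0\ge1$ with $v_0^{-\gamma}<y$. By monotonicity, the integrand vanishes for $v\ge v_0$ when $n$ is large. On $(0,v_0)$ it is bounded by a multiple of $1+v^{-\beta(s-1)}$, which is integrable. Hence, for $\gamma>0$,
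\[
J_n\to\int_0^\infty\Big(\frac{v^{-\gamma}}{y}-1\Big)_+^{s-1}dv
=y^{-1/\gamma}\frac{\Gamma(s)\Gamma(\gamma^{-1}-s+1)}{\Gamma(\gamma^{-1})}
=\Big(\frac{\cL_\sigma(\gamma)}{y}\Big)^{1/\gamma},
\]
while $J_n\to0$ for $\gamma=0$ and $y>1$. For $\gamma=0$ and $y<1$, Fatou's lemma gives $J_n\to\infty$. By \eqref{eq:def}, eventually $\sigma(w/t_n)>x_n$ if $\lim J_n>w$, and $\sigma(w/t_n)<x_n$ if $\lim J_n<w$. This proves (a).

(b) The function $\cL_\sigma$ is bounded on $[0,\bar\gamma]$. Applying (a) along subsequences gives $\sigma(1/t)\le C_1U(t)$ for large $t$. The upper bound follows from \eqref{eq:potter} for $w\le1$, and from the monotonicity of $\sigma$ for $w>1$. For the lower bound, use $\sigma(u)\ge\sigma(1/2)$ for $u\le1/2$, and $U(t)\ge U(t_0)>0$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $I\subset(0,\infty)$ be an open interval. For $\gamma\in I$, let $\sigma_\gamma$ be a measurable function on $(0,1]$ that is bounded on each $[u_0,1]$ and satisfies $u^\gamma\sigma_\gamma(u)\to\cL_\sigma(\gamma)\in(0,\infty)$ as $u\downarrow0$. Let $m_\eps$ be probability measures on $(0,1]$ such that
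\[
\eps^\gamma\int\sigma_\gamma\,dm_\eps\to\cL(\gamma)\in(0,\infty),\qquad\gamma\in I.
\]
Then the image $n_\eps$ of $m_\eps$ under $u\mapsto\log(\eps/u)$ converges vaguely to a measure $m$ with $m(\R)\le1$, and $\int e^{\gamma z}m(dz)=\cL(\gamma)/\cL_\sigma(\gamma)$ on $I$.
\end{lemma}

\begin{proof}
For each $\eta>0$ there is $C_\eta$ with $|\sigma_\gamma(u)-\cL_\sigma(\gamma)u^{-\gamma}|\le\eta u^{-\gamma}+C_\eta$ on $(0,1]$. Integrating and multiplying by $\eps^\gamma$ gives $\int e^{\gamma z}n_\eps(dz)\to\cL(\gamma)/\cL_\sigma(\gamma)$. By Helly's theorem, every sequence of the $n_\eps$ has a vague limit point $m$ of mass at most one. If $\gamma\pm\delta\in I$, then
\[
\int_{|z|>R}e^{\gamma z}n_\eps(dz)\le e^{-\delta R}\int\big(e^{(\gamma+\delta)z}+e^{(\gamma-\delta)z}\big)n_\eps(dz),
\]
and the last integral stays bounded. So the transforms converge to that of $m$ on $I$. This identifies $m$, and the whole family converges.
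\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:mgf}]
(a) Put $K(\gamma)=\log\cL(\gamma,p,q)=\gamma g(1/\gamma)$, where
\[
g(\alpha)=\log\frac{\Gamma(p)\Gamma(\alpha-p+1)}{\Gamma(q)\Gamma(\alpha-q+1)} .
\]
Since $g(\alpha)=O(\log\alpha)$ as $\alpha\to\infty$, we have $K(0+)=0$. Also $K''(\gamma)=\gamma^{-3}g''(1/\gamma)$, so the series for $\psi_1$ yields
\begin{align}
K''(\gamma)&=\gamma^{-3}\big[\psi_1(\gamma^{-1}-p+1)-\psi_1(\gamma^{-1}-q+1)\big]\label{eq:K1}\\
&=\sum_{j=1}^\infty\left[\frac1{\gamma(1-(p-j)\gamma)^2}-\frac1{\gamma(1-(q-j)\gamma)^2}\right].\notag
\end{align}
For every real $c$ with $c\gamma<1$, Tonelli's theorem gives
\[
\int_\R e^{\gamma z}\,\Pb(cG>z)\,dz=\frac{\E[e^{\gamma cG}]}{\gamma}=\frac1{\gamma(1-c\gamma)^2}.
\]
Apply this with $c=p-j$ and $c=q-j$, subtract, and sum the nonnegative differences. We obtain
\begin{equation}\label{eq:K2}
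K''(\gamma)=\int_\R e^{\gamma z}h_{p,q}(z)\,dz>0,\qquad0<\gamma<1/(p-1).
\end{equation}

Given $G$, the intervals $[(q-j)G,(p-j)G)$ cover each point at most $\lceil p-q\rceil$ times, and all lie to the left of $(p-1)G$. Thus $0\le h_{p,q}(z)\le\lceil p-q\rceil\,\Pb((p-1)G>z)$. Consequently, $\nu(dz)=z^{-2}h_{p,q}(z)\,dz$ is a L\'evy measure, and $\int_{|z|>1}e^{\gamma z}\nu(dz)<\infty$ for $0\le\gamma<1/(p-1)$. On that range, define
\[
K_0(\gamma)=\int_\R\big(e^{\gamma z}-1-\gamma z1_{\{|z|\le1\}}\big)\nu(dz).
\]
Dominated convergence shows that $K_0(0+)=0$ and, by \eqref{eq:K2}, that $K_0''=K''$. Therefore $K(\gamma)=K_0(\gamma)+a\gamma$ for a constant $a$. Let $Z$ be infinitely divisible with drift $a$, no Gaussian part and L\'evy measure $\nu$. The L\'evy--Khintchine formula extends to all exponents with $\int_{|z|>1}e^{\gamma z}\nu(dz)<\infty$ \citep[Theorem 25.17]{Sato1999}. Hence $\E[e^{\gamma Z}]=e^{K(\gamma)}$, and we take $D_{p,q}=e^Z$. Its law is determined by this transform.

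(b) Let $K^*(\gamma)=\log[(1-\gamma)\cL(\gamma,p,1)]$. Since $(1-\gamma)^{-2}=\int_0^\infty e^{\gamma z}ze^{-z}dz$, equation \eqref{eq:K2} gives, for every $p>1$,
\begin{equation}\label{eq:K3}
(K^*)''(\gamma)=\int_\R e^{\gamma z}h_p^*(z)\,dz,\qquad0<\gamma<\min\{1,1/(p-1)\}.
\end{equation}
If $p\ge2$ and $z>0$, the term $j=1$ in \eqref{eq:h} shows that $h_{p,1}(z)\ge\Pb(G>z)=(1+z)e^{-z}$. Hence $0\le h_p^*\le h_{p,1}$. Since $K^*(0+)=0$, the argument in (a) applies to $K^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Let $\eps_n\downarrow0$ and $t_n=1/\eps_n$. It suffices to consider subsequences along which $\gamma(t_n)\to\gamma\in[0,\bar\gamma]$. Theorem \ref{th:mgf} gives $\E[D_{p,q}^\beta]<\infty$ for $\beta$ as in Lemma \ref{lem:local}. Apply that lemma with $w=1/D_{p,q}$. By dominated convergence,
\[
\frac{\E[\theta_q(\tau(\eps_n,D_{p,q}))]}{U(t_n)}\to\cL(\gamma,q,1)\,\E[D_{p,q}^\gamma]=\cL(\gamma,p,1),
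\]
with all terms equal to one if $\gamma=0$. By the same lemma, $\theta_p(1-\eps_n)/U(t_n)$ has the same positive limit.

(b) Apply Lemma \ref{lem:mix}, where $\sigma_\gamma(u)$ is the $L_q$-quantile of $P_\gamma$ at level $1-\min\{u,1/2\}$ and $m_\eps$ is the law of $\min\{\eps/D_\eps,1/2\}$. The law of $\log\max\{D_\eps,2\eps\}$ converges vaguely to a measure with transform $\cL(\gamma,p,q)$ on $I$. This measure is the law of $\log D_{p,q}$. It has mass one, so the convergence is weak, and (b) follows.

(c) Otherwise, the same argument would make $1/\cL(\gamma,p,q)$ a transform on $I$, hence log-convex by H\"older's inequality. This contradicts \eqref{eq:K2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
By law invariance we may take $X=U(1/\xi)$. Let $\delta\in(0,1)$ satisfy $\gamma\pm\delta\in I$. By Potter's bounds \citep[Proposition B.1.9]{HF2006}, there is $t_0$ such that, whenever $t,tx\ge t_0$,
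\[
(1-\delta)\min\{x^{\gamma-\delta},x^{\gamma+\delta}\}\le\frac{U(tx)}{U(t)}\le(1+\delta)\max\{x^{\gamma-\delta},x^{\gamma+\delta}\}.
\]
For $0<x\le1$ we have $x^{\gamma-\delta}-x^{\gamma+\delta}\le2\delta x^{\gamma-\delta}\log(1/x)\le\eta:=2\delta/(\gamma-\delta)$. So for all $x>0$, the minimum above is at least $x^{\gamma-\delta}-\eta$, and the maximum is at most $x^{\gamma+\delta}+\eta$.

Take $t=1/\eps$ and $x=\eps/\xi$. On the event $\{1/\xi<t_0\}$, both $X/U(1/\eps)$ and $x^{\gamma\pm\delta}$ tend to zero uniformly, because $X$ is bounded below. Thus, for all small $\eps$,
\[
(1-\delta)\big(\eps^{\gamma-\delta}P_{\gamma-\delta}-\eta\big)-\delta\le\frac X{U(1/\eps)}\le(1+\delta)\big(\eps^{\gamma+\delta}P_{\gamma+\delta}+\eta\big)+\delta .
\]
Apply $\varrho_\eps$, and use monotonicity and equivariance. All limit points of $\varrho_\eps(X)/U(1/\eps)$ lie between $(1-\delta)(\cL(\gamma-\delta)-\eta)-\delta$ and $(1+\delta)(\cL(\gamma+\delta)+\eta)+\delta$. Letting $\delta\downarrow0$ proves the first claim.

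It follows that $\varrho_{c\eps}(X)/\varrho'_\eps(X)\to c^{-\gamma}\cL(\gamma)/\cL'(\gamma)$ for each $c>0$. Monotonicity in the level then gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
(a) Let $\gamma<\gamma'$ in $I$, $a=\gamma'/\gamma$ and $x_0=\varrho_\eps(P_\gamma)\ge1$. Convexity gives
\[
P_{\gamma'}=P_\gamma^a\ge x_0^a+ax_0^{a-1}(P_\gamma-x_0),
\]
so $\varrho_\eps(P_{\gamma'})\ge x_0^a$. Hence $\cL_\eps(\gamma)^{1/\gamma}$ is nondecreasing, and so is its limit.

Conversely, let $t_\eps(\beta)$ be the point of $[2,\eps^{-2}]$ nearest to $\cL(\beta)^{1/\beta}/\eps$. It is nondecreasing in $\beta$. With $U$ the tail quantile function of $X$, define
\[
\varrho_\eps(X)=\sup\big\{\mu+\lambda\,t_\eps(\beta)^\beta:\ \beta\in I,\ \lambda\ge0,\ \mu\in\R,\ \mu+\lambda t^\beta\le U(t)\text{ for all }t\ge2\big\}.
\]
This lies between $U(2)$ and $U(\eps^{-2})$, and it is a risk measure. Take $X=P_\gamma$. An index $\beta>\gamma$ forces $\lambda=0$ and contributes at most $2^\gamma$. An index $\beta\le\gamma$ contributes at most $t_\eps(\beta)^\gamma\le t_\eps(\gamma)^\gamma$, and $(\beta,\lambda,\mu)=(\gamma,1,0)$ attains this bound. Thus $\cL_\eps(\gamma)=\cL(\gamma)$ for small $\eps$.

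(b) and (d). We have $\VaR_{1-u}(P_\gamma)=u^{-\gamma}$ and $\ES_{1-u}(P_\gamma)=u^{-\gamma}/(1-\gamma)$, so necessity follows from Lemma \ref{lem:mix}. Conversely, given $m$, restrict it to $\{|z|\le\log(1/(2\eps))\}$, take the image under $z\mapsto\eps e^{-z}$, and put the missing mass at $1/2$. The result $m_\eps$ is a probability measure on $[2\eps^2,1/2]$, so the corresponding mixture of VaR or ES is finite on $L^r$. Moreover, $\eps^\gamma\int u^{-\gamma}m_\eps(du)\to\int e^{\gamma z}m(dz)$.

(c) By the representation of \cite{Kusuoka2001}, in the form given by \cite{Shapiro2013}, a real-valued law-invariant coherent risk measure on $L^r$, $r\ge1$, equals $\sup_{m\in\mathcal M}\int\ES_{1-u}\,m(du)$ for a set $\mathcal M$ of probability measures on $(0,1]$. Hence
\begin{equation}\label{eq:kus}
(1-\gamma)\cL_\eps(\gamma)=\sup_{m\in\mathcal M_\eps}\int(\eps/u)^\gamma\,m(du).
\end{equation}
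Each integral is log-convex in $\gamma$ by H\"older's inequality, and its $1/\gamma$-th power is nondecreasing by Jensen's inequality. Both properties pass to suprema and pointwise limits.

Conversely, let $z_\beta$ be the right derivative of $\log M$ at $\beta\in I$, and put $c_\beta=M(\beta)e^{-\beta z_\beta}$. Monotonicity of $\gamma^{-1}\log M(\gamma)$ gives $c_\beta\le1$. Convexity gives $c_\beta e^{\gamma z_\beta}\le M(\gamma)$, with equality for $\beta=\gamma$. Let $\varrho_\eps(X)$ be the supremum of $\E[X]$ and of
\[
c_\beta\,\ES_{1-\eps e^{-z_\beta}}(X)+(1-c_\beta)\,\E[X]\qquad\text{over }\beta\in I\text{ with }|z_\beta|\le\log(1/\eps).
\]
(A supremum of such mixtures also represents the expectile; see \citealp{Delbaen2013}.) This is coherent, and it is finite because it lies between $\E[X]$ and $\ES_{1-\eps^2}(X)$. As soon as $|z_\gamma|\le\log(1/\eps)$, we have $M(\gamma)\le(1-\gamma)\cL_\eps(\gamma)\le M(\gamma)+\eps^\gamma$.
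\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coh}]
By \eqref{eq:L} and Theorem \ref{th:univ}, a family is tail equivalent to $\theta_p$ on $I$ if and only if its transition limit is $\cL(\gamma,p,1)$. Put $D_{1,1}=1$. Part (a) follows from Theorems \ref{th:mgf}(a) and \ref{th:class}(b).

(b) For $p\ge2$, existence follows from Theorems \ref{th:mgf}(b) and \ref{th:class}(d). The proof of Theorem \ref{th:main}(a), with ES in place of $\theta_q$ and $D_p^*$ in place of $D_{p,q}$, gives \eqref{eq:spec}.

Let $p<2$, and suppose that $(1-\gamma)\cL(\gamma,p,1)$ is the transform of a measure $m$ on $I$. Then $m\ne0$, and the convolution of $m$ with the standard exponential law has transform $\cL(\gamma,p,1)$ on $I$. This convolution is therefore the law of $\log D_{p,1}$. The exponential factor forces $\E[D_{p,1}]=\infty$. But $\E[D_{p,1}]=\cL(1,p,1)<\infty$, because $p-1<1$. This is a contradiction.

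(c) The case $p\ge2$ follows from (b). For $p=1$, the function $\log M(\gamma)=\log(1-\gamma)$ is strictly concave, so Theorem \ref{th:class}(c) excludes a coherent equivalent.

Let $b=p-1\in(0,1)$, and let $K^*$ be as in \eqref{eq:K3}. For $z>0$, only $j=1$ contributes to $h_{p,1}$, so
\[
h_p^*(z)=(1+z/b)e^{-z/b}-ze^{-z}=ze^{-z/b}\Big[\frac1z+\frac1b-e^{z(1/b-1)}\Big].
\]
The bracket decreases strictly from $+\infty$ to $-\infty$; call its zero $z_0$. Then $h_p^*\ge0$ on $(-\infty,z_0)$ and $h_p^*<0$ on $(z_0,\infty)$. By \eqref{eq:K3}, the function $e^{-\gamma z_0}(K^*)''(\gamma)$ is strictly decreasing on $(0,1)$. On the other hand, \eqref{eq:K1} gives
\[
(K^*)''(\gamma)=\gamma^{-3}\big[\psi_1(\gamma^{-1}-b)-\psi_1(\gamma^{-1})\big]-(1-\gamma)^{-2}.
\]
This tends to $-\infty$ as $\gamma\uparrow1$. Since $-\psi_1'(x)\ge x^{-2}$, it is at least $b/\gamma-(1-\gamma)^{-2}$, which is positive for small $\gamma$. So \eqref{eq:crit} has exactly one root $\gamma_p$, and $K^*$ is convex on $(0,\gamma_p)$ and strictly concave on $(\gamma_p,1)$. As $K^*(0+)=0$, the ratio $K^*(\gamma)/\gamma$ is nondecreasing on $(0,\gamma_p)$. Theorem \ref{th:class}(c) completes the proof.
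\end{proof}

\begin{proof}[Proof of Theorem \ref{th:int}]
Write $X_{n-i,n}=U(1/\xi_{i+1,n})$ with uniform order statistics $\xi_{i,n}$. Pass to a subsequence along which $\gamma(1/\eps_n)\to\gamma$. For $w>0$, put
\[
u_n(w)=\min\{\eps_nw,1/2\},\qquad R_n(w)=X_{n-\lfloor nu_n(w)\rfloor,n}/U(1/\eps_n).
\]
For fixed $w$, we have $\xi_{\lfloor nu_n(w)\rfloor+1,n}/u_n(w)\to1$ in probability. Assumption \ref{ass:tail} and the monotonicity of $U$ then give $R_n(w)\to w^{-\gamma}$ in probability.

For $a>1$, the event that $\xi_{i,n}\ge i/(an)$ for all $i$ has probability $1-1/a$ \citep{Daniels1945}. Let $A_n$ be its intersection with $\{\xi_{\lfloor n/2\rfloor+1,n}\le2/3\}$, so that $\Pb(A_n)\to1-1/a$. On $A_n$,
\[
U(3/2)\le X_{n-\lfloor nu_n(w)\rfloor,n}\le U(a/u_n(w)),
\]
and \eqref{eq:potter} gives $|R_n(w)|\le C_a(1+w^{-\beta})$ for all $w$. Let $W=1/D_{p,1}$ be independent of the sample. By dominated convergence, $\E[1_{A_n}|R_n(W)-W^{-\gamma}|]\to0$. Since $a$ is arbitrary, $\hat\theta_p^{\rm ran}(1-\eps_n)/U(1/\eps_n)\to\E[D_{p,1}^\gamma]$ in probability. By Lemma \ref{lem:local}, this is also the limit of $\theta_p(1-\eps_n)/U(1/\eps_n)$.
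\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ext}]
Assumption \ref{ass:hall} gives $|U(t)-Ct^\gamma|\le C_1t^{\gamma-\kappa}$ for all $t>1$. Also $t^{\gamma-\kappa}\le\eps^{\kappa-\gamma}+\eps^\kappa t^\gamma$. With $X=U(1/\xi)$, it follows that
\[
(C-C_1\eps^\kappa)P_\gamma-C_1\eps^{\kappa-\gamma}\le X\le(C+C_1\eps^\kappa)P_\gamma+C_1\eps^{\kappa-\gamma}.
\]
Therefore $\varrho_\eps(X)=C\eps^{-\gamma}\cL_\eps(\gamma)(1+O(\eps^\kappa))$. On the event $\{\hat\gamma_H\in I\}$,
\begin{equation}\label{eq:dec}
\log\frac{\tilde\varrho_n}{\varrho_{\eps_n'}(X)}
=(\hat\gamma_H-\gamma)\log d_n+\log\frac{\cL_{\eps_n'}(\hat\gamma_H)}{\cL_{\eps_n'}(\gamma)}+\log\frac{X_{n-k,n}}{C(n/k)^\gamma}+O\big((\eps_n')^\kappa\big).
\end{equation}
Since $\log U(t)=\log C+\gamma\log t+O(t^{-\kappa})$, R\'enyi's representation shows that $\hat\gamma_H$ is $\gamma$ times a mean of $k$ independent standard exponential variables, plus $O_{\Pb}((k/n)^\kappa)$. Hence $\sqrt k(\hat\gamma_H-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2)$. Likewise, the third term of \eqref{eq:dec} is $O_{\Pb}(k^{-1/2})$. The fourth is $o(k^{-1/2})$, because $\eps_n'\le k/n$ eventually.

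For coherent families, $\log[(1-\gamma)\cL_\eps(\gamma)]$ is convex by \eqref{eq:kus}. For distortion families, $\log\cL_\eps$ is convex. Convex functions that converge pointwise on an open interval are eventually uniformly Lipschitz on compact subintervals. So the second term of \eqref{eq:dec} is $O_{\Pb}(k^{-1/2})$ as well. The first term dominates because $d_n\to\infty$, and it tends to zero because $(\log d_n)/\sqrt k\to0$. Exponentiating gives the result.
\end{proof}

\end{document}
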